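\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\cD}{{\cal D}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cR}{{\cal R}}
\newcommand{\bfp}{{\boldsymbol p}}
\newcommand{\bfq}{{\boldsymbol q}}
\newcommand{\bfu}{{\boldsymbol u}}
\newcommand{\bfv}{{\boldsymbol v}}
\newcommand{\bfw}{{\boldsymbol w}}
\newcommand{\bfx}{{\boldsymbol x}}
\newcommand{\bfy}{{\boldsymbol y}}
\newcommand{\bfz}{{\boldsymbol z}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}

\begin{document}
\title{The Hybrid $k$-Deck Problem for Long Sequences:\\ An Equivalence with the Prouhet--Tarry--Escott Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
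We study the hybrid $k$-deck problem of Gabrys and Milenkovic. It asks for the least $k=f(n,t)$ such that every binary sequence of length $n$ is determined by the multiset of its subsequences of length $k$ together with one subsequence obtained by deleting $t$ zeros. They proved that $\log t+2\leq f(n,t)\leq t+1$ for $n\geq 2t$. We show that for every $t$, and all $n$ sufficiently large in terms of $t$, one has $f(n,t)=\pi(t)+2$. Here $\pi(t)$ is the largest degree of a solution of size $t$ to the Prouhet--Tarry--Escott problem. The construction is quantitative and gives $f(n,t)>\sqrt{2t}$ for $t\geq2$ and $n\geq t^{250t}$, whereas earlier lower bounds were subpolynomial in $t$. It also shows that the bound $t+1$ is attained for large $n$ exactly when an ideal solution of size $t$ exists, which is the case for $t\leq 10$ and $t=12$. We then obtain a corresponding exact formula for long sequences when several traces are given.
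\end{abstract}

\section{Introduction}

The subsequences of length $k$ of a binary sequence, listed with multiplicity, form its $k$-deck. Kalashnik~\cite{Kal} asked for the least $k=f(n)$ for which the $k$-deck distinguishes all sequences of length $n$. After the work in~\cite{Man} and~\cite{Scott}, the bound $f(n)=O(\sqrt n)$ was proved by Krasikov and Roditty~\cite{KR}, and the bound $f(n)\geq\exp(\Omega(\sqrt{\log n}))$ by Dud\'{\i}k and Schulman~\cite{DS}. Bounds that do not depend on the length were recently obtained in~\cite{Angal} for sequences of bounded weight or with a bounded number of runs.

Motivated by nanopore sequencing, Gabrys and Milenkovic~\cite{GM} introduced a hybrid problem, in which the deck is accompanied by a long trace obtained by deleting $t$ zeros. Their main interest was in constant $t$. For the deck length $f(n,t)$ needed in this setting they proved
\begin{equation}\label{eq:GM}
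\log t+2\leq f(n,t)\leq\min\big\{t+1,\;O\big(\sqrt{n(1+\log t)}\big)\big\},
\end{equation}
where the lower bound requires $n\geq 2t$. They also showed that $t+1$ is attained for $t\leq4$. A padding argument, recalled below, transfers the bound of~\cite{DS} and gives $f(n,t)\geq\exp(\Omega(\sqrt{\log t}))$ for $n\geq2t$. The same transfer is used in~\cite{Angal} for sequences of bounded weight. We know of no better lower bound, however large $n$ is.

The upper bounds in~\cite{KR,Scott,GM} rest on the fact that equal decks force equal power sums. They therefore lead to the Prouhet--Tarry--Escott (PTE) problem~\cite{BI,CMSV}. A \emph{PTE solution of size $t$ and degree $d$} is a pair of distinct multisets of integers $\{a_1,\ldots,a_t\}$ and $\{b_1,\ldots,b_t\}$ with
$$a_1^j+\cdots+a_t^j=b_1^j+\cdots+b_t^j\qquad\text{for }1\leq j\leq d.$$
Let $\pi(t)$ be the largest degree of a solution of size $t$, so that $\pi(1)=0$. The function $\pi$ is nondecreasing, and Newton's identities give $\pi(t)\leq t-1$. Solutions of degree $t-1$ are called \emph{ideal}.

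The power sums account for only $k$ of the exponentially many subsequence counts determined by a $k$-deck. Our main result is that, for long sequences and in the worst case, the other counts are of no help:
$$f(n,t)=\pi(t)+2\qquad\text{for all }n\geq n_0(t).$$
The proof turns an arbitrary PTE solution into two sequences with a common trace and equal decks, with an explicit bound on their length. In particular, the lower bound in~\eqref{eq:GM} rises to $f(n,t)>\sqrt{2t}$ for $t\geq 2$ and $n\geq t^{250t}$. Moreover, $f(n,t)=t+1$ for large $n$ when $t\leq10$ or $t=12$. The growth of $\pi(t)$, which lies between $\Omega(\sqrt t)$ and $t-1$, is a classical open question, and for long sequences it is now all that remains of the hybrid problem. Our construction does need long sequences. It gives no improvement when $n$ is polynomial in $t$, and none for $f(n)$.

Section~\ref{sec:single} treats a single trace. We first record the upper bound, and then give the construction and its consequences. Section~\ref{sec:multi} extends the exact formula to $M$ traces.

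\section{Problem Statement and the Single Trace Threshold}\label{sec:single}

Let $|\bfx|$ denote the length of a binary sequence $\bfx$, and let $n_{\bfx,\bfv}$ be the number of occurrences of $\bfv$ as a subsequence of $\bfx$. Let $\cD_t(\bfx)$ be the set of sequences obtained from $\bfx$ by deleting $t$ zeros. For $1\leq t<n$, we define $f(n,t)$ as the least $k$ such that no two distinct $\bfx,\bfy\in\{0,1\}^n$ with $\cD_t(\bfx)\cap\cD_t(\bfy)\neq\emptyset$ have the same $k$-deck.

Call two distinct sequences $\bfx,\bfy$ a \emph{$(t,k)$-pair} if $\cD_t(\bfx)\cap\cD_t(\bfy)\neq\emptyset$ and $n_{\bfx,\bfv}=n_{\bfy,\bfv}$ whenever $|\bfv|\leq k$. For $k\leq n$, the $k$-deck of a sequence of length $n$ determines all its shorter decks. Hence $f(n,t)>k$ if and only if there is a $(t,k)$-pair of length $n$.

Appending a one to both members of a $(t,k)$-pair gives a $(t,k)$-pair, and appending a zero gives a $(t+1,k)$-pair. We refer to these operations as \emph{padding}. Two sequences of length $t$ with equal decks become equal when all their zeros are deleted, so padding gives $f(n,t)\geq f(t)$ for $n\geq2t$. This is the transfer mentioned in the introduction.

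The following upper bound is implicit in the proof of~\cite[Theorem~2]{GM}.

\begin{lemma}\label{lem:upper}
If a $(t,k)$-pair exists, then $k\leq\pi(t)+1$. Hence $f(n,t)\leq\pi(t)+2$ for all $n>t\geq1$.
\end{lemma}
\begin{IEEEproof}
Let $\bfx,\bfy$ be the pair and let $\bfz\in\cD_t(\bfx)\cap\cD_t(\bfy)$. Let $a_i$ be the number of ones preceding the $i$-th deleted zero of $\bfx$, and define $b_i$ likewise for $\bfy$. The trace $\bfz$ and the multiset $\{a_i\}$ determine $\bfx$, so the two multisets are distinct. For $0\leq j<k$,
$$\sum_{i=1}^t\binom{a_i}{j}=n_{\bfx,1^j0}-n_{\bfz,1^j0}=n_{\bfy,1^j0}-n_{\bfz,1^j0}=\sum_{i=1}^t\binom{b_i}{j}.$$
Thus they form a PTE solution of degree $k-1$.
\end{IEEEproof}

\begin{example}
The argument cannot simply be reversed. The sets $\{0,4,7,11\}$ and $\{1,2,9,10\}$ form a solution of degree $3$. Inserting zeros at these places in $1^{11}$ gives $\bfx=01^401^301^40$ and $\bfy=10101^70101$. The counts of $1^j0$ agree for $j\leq3$, but $n_{\bfx,001}=15$ and $n_{\bfy,001}=16$. Even the $3$-decks differ.
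\end{example}

Our lower bound says that the converse does hold once the common trace is suitably chosen.

\begin{theorem}\label{th:lift}
Let $k\geq2$, and suppose that there is a PTE solution of size $t$ and degree $k-1$ with entries in $\{0,1,\ldots,H\}$. Then $f(n,t)\geq k+1$ for all $n\geq t^{120k^2}H^{k+1}$.
\end{theorem}

The proof works in a nilpotent group that encodes $k$-decks. We start from a periodic trace $\bfw\bfw\cdots\bfw$ and insert zeros between the periods at the places given by the PTE solution. The two resulting group elements agree to first order in the inserted zeros. Lemma~\ref{lem:conj} shows that all higher order terms can be removed by conjugating each inserted run of zeros. Lemma~\ref{lem:absorb} provides a period $\bfw$ for which these conjugations can be carried out by rearranging the common trace, so that they cost no further deletions.

Fix $k\geq2$. Let $\cR$ be the algebra of rational polynomials in noncommuting variables $A_0,A_1$, modulo all monomials of degree greater than $k$. We write its elements as $T=\sum_{\bfv}T_{\bfv}A_{\bfv}$, where $A_{\bfv}=A_{v_1}\cdots A_{v_d}$ for $\bfv=(v_1,\ldots,v_d)$. An element is \emph{integral} if its coefficients are integers, and $T\equiv T'\pmod N$ means that $(T-T')/N$ is integral. An integral element with constant term $1$ has an integral inverse. The classical Magnus map
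$$\mu(\bfx)=(1+A_{x_1})\cdots(1+A_{x_n})=\sum_{|\bfv|\leq k}n_{\bfx,\bfv}A_{\bfv}$$
records the subsequence counts and turns concatenation into multiplication. For $\rho>0$, the norm $\|T\|_\rho=\sum_{\bfv}|T_{\bfv}|\rho^{|\bfv|}$ is submultiplicative. If $\rho\leq1/2$ and $|\bfx|\rho\leq1$, then
\begin{equation}\label{eq:norm}
\|\mu(\bfx)-1\|_\rho\leq e^{|\bfx|\rho}-1\leq2|\bfx|\rho,\qquad
\|\mu(\bfx)^{\pm1}\|_\rho\leq(1-\rho)^{-1/\rho}\leq4 .
\end{equation}

Write $[S,T]=ST-TS$. A \emph{Lie polynomial} is a rational linear combination of the variables and their iterated brackets. Put $[\bfv]=[\cdots[[A_{v_1},A_{v_2}],A_{v_3}],\ldots,A_{v_d}]$, so that $\|[\bfv]\|_1\leq2^{d-1}$. We use three standard facts, which hold in any number of variables~\cite{Reu}.
\begin{itemize}
\item[(F1)] A product of exponentials of Lie polynomials is the exponential of a Lie polynomial, modulo terms of degree greater than $k$ (Baker--Campbell--Hausdorff).
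\item[(F2)] A homogeneous Lie polynomial $T$ of degree $d$ satisfies $dT=\sum_{\bfv}T_{\bfv}[\bfv]$ (Dynkin--Specht--Wever).
\item[(F3)] An integral homogeneous Lie polynomial of degree $d$ is an integer combination of the brackets $[\bfv]$ with $|\bfv|=d$. This follows from the unitriangularity of the Lyndon basis and the Jacobi identity.
\end{itemize}

Let $X_\sigma=\log(1+A_\sigma)$ for $\sigma\in\{0,1\}$, let $\cL\subseteq\cR$ be the rational Lie algebra generated by $X_0,X_1$, and let $\cG=\exp\cL$. By (F1), $\cG$ is a group, and it contains every $\mu(\bfx)$. It has the following property.
\begin{itemize}
\item[(F4)] If $g,h\in\cG$ agree in all degrees below $d$, where $d\leq k$, then the degree $d$ part of $h-g$ is a Lie polynomial in $A_0,A_1$.
\end{itemize}
Indeed, $\log(g^{-1}h)$ vanishes below degree $d$ and has the same degree $d$ part as $h-g$. It equals $F(X_0,X_1)$ for a Lie polynomial $F$, and the substitution $A_\sigma\mapsto X_\sigma$ preserves the lowest nonzero homogeneous part of $F$.

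We need a quantitative form of (F3).

\begin{claim}\label{cl:integer}
An integral homogeneous Lie polynomial $T$ of degree $d\geq2$ in $A_0,A_1$ can be written as $\sum_{|\bfv|=d}m_{\bfv}[\bfv]$ with integers $m_{\bfv}$ satisfying $\sum|m_{\bfv}|\leq4^d\|T\|_1$.
\end{claim}
\begin{IEEEproof}
We may assume that $T\neq0$, so $\|T\|_1\geq1$. Reduce the coefficients given by (F3) modulo $d$. This gives $T=\sum r_{\bfv}[\bfv]+dT'$, where $0\leq r_{\bfv}<d$ and $T'$ is an integral homogeneous Lie polynomial. By (F2) we may take $m_{\bfv}=r_{\bfv}+T'_{\bfv}$. The bound follows from $\sum r_{\bfv}\leq(d-1)2^d\leq4^d/4$ and $\|T'\|_1\leq\|T\|_1/2+4^d/2$.
\end{IEEEproof}

Next we realize each bracket as the leading difference between two sequences. The recursion is a variant of the comparison of $\bfx\bfy$ with $\bfy\bfx$ used in~\cite{Man,GM}. For a symbol $\sigma$, let $\bfp_\sigma=\sigma$ and let $\bfq_\sigma$ be empty. For nonempty $\bfv$, let
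$$\bfp_{\bfv\sigma}=\bfp_{\bfv}\,\sigma\,\bfq_{\bfv}\,\bfq_{\bfv}\,\bfp_{\bfv},\qquad
\bfq_{\bfv\sigma}=\bfq_{\bfv}\,\sigma\,\bfp_{\bfv}\,\bfp_{\bfv}\,\bfq_{\bfv}.$$
If $|\bfv|=d\geq2$, then $\bfp_{\bfv}$ and $\bfq_{\bfv}$ have the same length, which is less than $4^{d-1}$. For a positive integer $\lambda$, let $\bfx^{(\lambda)}$ be obtained by repeating each symbol of $\bfx$ exactly $\lambda$ times.

\begin{claim}\label{cl:switch}
Let $1\leq|\bfv|=d\leq k$ and $\lambda\rho\leq16^{-k}$. Then $\Delta=\mu(\bfp_{\bfv}^{(\lambda)})-\mu(\bfq_{\bfv}^{(\lambda)})$ equals $\lambda^d[\bfv]$ plus terms of higher degree, and $\|\Delta\|_\rho\leq(5\lambda\rho)^d$.
\end{claim}
\begin{IEEEproof}
For $d=1$ we have $\Delta=(1+A_{v_1})^\lambda-1$, and~\eqref{eq:norm} applies. Suppose that the claim holds for $\bfv$, with $d<k$. Let $P=1+P'$, $Q=1+Q'$ and $S=1+S'$ be the images under $\mu$ of $\bfp_{\bfv}^{(\lambda)}$, $\bfq_{\bfv}^{(\lambda)}$ and $\sigma^{(\lambda)}$. Since $P=Q+\Delta$, the difference belonging to $\bfv\sigma$ is
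$$PSQQP-QSPPQ=\Delta SQQP-QS\Delta QP+QSPQ\Delta-QSP\Delta Q.$$
Expand the right side in $P',Q',S'$. The terms with no primed factor cancel, and those with one primed factor add up to $[\Delta,S']$. There remain $44$ terms, each containing $\Delta$ and at least two primed factors. As $S'$ begins with $\lambda A_\sigma$, the difference is $\lambda^{d+1}[\bfv\sigma]$ plus terms of higher degree.

Put $\theta=\lambda\rho$. By~\eqref{eq:norm}, $\|S'\|_\rho\leq2\theta$, and each primed factor has norm at most $2\cdot4^{d-1}\theta\leq4^k\theta/8\leq1$. The new difference therefore has norm at most
$$\Big(4\theta+\frac{44}{64}\,16^k\theta^2\Big)\|\Delta\|_\rho\leq5\theta\|\Delta\|_\rho ,$$
which completes the induction.
\end{IEEEproof}

We can now define the period. Let $\bfu$ be the concatenation, in any order, of the sequences $(\bfp_{\bfv}\bfq_{\bfv})^{2^k}$ over all $\bfv$ with $2\leq|\bfv|\leq k$. Then $|\bfu|\leq2^{k+1}\cdot2^k\cdot2\cdot4^{k-1}=16^k$. Let $D\geq2$ and $H\geq1$ be integers, and let $L\geq D^3$ be $D$ times a power of two. Set
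\begin{equation}\label{eq:w}
\bfw=\big(\bfu^{(1)}\bfu^{(2)}\cdots\bfu^{(D)}\big)^D\,\bfu^{(2D)}\bfu^{(4D)}\bfu^{(8D)}\cdots\bfu^{(L)},\qquad
W=\mu(\bfw),\qquad\rho=\frac1{3\cdot16^kHL}.
\end{equation}
We have $|\bfw|\leq16^k(D^3+2L)\leq3\cdot16^kL$, and so $H|\bfw|\rho\leq1$. Note also that $\bfw$ is a concatenation of $D$-th powers of sequences.

The next lemma shows that every integral group element which is close to a power of $W$, and has the same degree one part, comes from a binary sequence. The degree by degree correction with dilated commutators follows the standard way of estimating word length in nilpotent groups~\cite{Bass}. Here it has to be done without inverses.

\begin{lemma}\label{lem:absorb}
In the setting of~\eqref{eq:w}, let $s\in\{1,\ldots,H\}$. Suppose that $h\in\cG$ is integral, has the same degree one part as $W^s$, and satisfies
$$\|h-W^s\|_\rho\leq2^{-11k^2}H^{-k}.$$
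Then $h=\mu(\bfz)$ for a binary sequence $\bfz$ with the same length and weight as $\bfw^s$.
\end{lemma}
\begin{IEEEproof}
Let $\Lambda=\{1,2,\ldots,D\}\cup\{2D,4D,8D,\ldots,L\}$. For each $\lambda\in\Lambda$ and each $\bfv$ with $2\leq|\bfv|\leq k$, mark $2^k$ blocks $\bfp_{\bfv}^{(\lambda)}$ and $2^k$ blocks $\bfq_{\bfv}^{(\lambda)}$ in $\bfw^s$. By~\eqref{eq:w}, this can be done with all marked blocks disjoint.

Starting with $\bfz_1=\bfw^s$, we construct sequences $\bfz_d$ of the same length, for $1\leq d\leq k$, with three properties. The element $\mu(\bfz_d)$ agrees with $h$ through degree $d$. The sequence $\bfz_d$ differs from $\bfz_1$ only inside marked blocks with $|\bfv|\leq d$. Finally, $\eta_d=\|h-\mu(\bfz_d)\|_\rho$ is at most $64^{k(d-1)}\eta_1$. Since $(L\rho)^k\geq2^{-5k^2}H^{-k}$, the hypothesis gives $\eta_1\leq2^{-6k^2}(L\rho)^k$.

Let $2\leq d\leq k$, and let $T$ be the degree $d$ part of $h-\mu(\bfz_{d-1})$. It is integral, and it is a Lie polynomial by (F4). Claim~\ref{cl:integer} gives $T=\sum m_{\bfv}[\bfv]$ with
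\begin{equation}\label{eq:m}
\sum|m_{\bfv}|\leq4^d\eta_{d-1}\rho^{-d}\leq(L\rho)^k\rho^{-d}\leq L^d.
\end{equation}
The set $\Lambda$ contains $1$ and $L$, and its consecutive elements have ratio at most $2$. Greedy expansion, starting from $\lambda=L$, therefore gives
$$|m_{\bfv}|=\sum_{\lambda\in\Lambda}c_{\bfv,\lambda}\lambda^d,\qquad c_{\bfv,\lambda}\in\{0,1,\ldots,2^d\}.$$
If $m_{\bfv}>0$, replace $c_{\bfv,\lambda}$ marked blocks $\bfq_{\bfv}^{(\lambda)}$ by $\bfp_{\bfv}^{(\lambda)}$, for each $\lambda$. If $m_{\bfv}<0$, make the opposite replacements. Let $\bfz_d$ be the result.

Perform the replacements one at a time. Each preserves the length and changes the image under $\mu$ by $\pm\mu(\bfz')\Delta\mu(\bfz'')$, where $\bfz',\bfz''$ are the current prefix and suffix and $\Delta$ is as in Claim~\ref{cl:switch}. This change vanishes below degree $d$ and equals $\pm\lambda^d[\bfv]$ in degree $d$. The total change in degree $d$ is thus $T$, as required. Furthermore, $\|\mu(\bfz')\|_\rho\|\mu(\bfz'')\|_\rho\leq(1+\rho)^{1/\rho}\leq3$. Claim~\ref{cl:switch} and the first inequality in~\eqref{eq:m} now give
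$$\eta_d\leq\eta_{d-1}+3(5\rho)^d\sum|m_{\bfv}|\leq(1+3\cdot20^d)\,\eta_{d-1}\leq64^k\eta_{d-1}.$$
This completes the induction. Take $\bfz=\bfz_k$. Its length and weight are determined by the degree one part of $h$.
\end{IEEEproof}

The second ingredient is the fact that a product of exponentials becomes the exponential of the sum after each factor is suitably conjugated. This is known: it is the group form of the first Kashiwara--Vergne equation~\cite{KV,AT}, and (F2) was applied to that equation in~\cite{Bur}. We include a proof because we need bounds on the coefficients and their denominators.

\begin{lemma}\label{lem:conj}
Let $1\leq m\leq t$ and $K=(k!)^2(4kt)^k$. There are Lie polynomials $U_i=V_{i,1}+\cdots+V_{i,k-1}$ in noncommuting variables $Z_1,\ldots,Z_m$ such that
\begin{equation}\label{eq:conj}
\prod_{i=1}^m e^{U_i}e^{Z_i}e^{-U_i}=e^{Z_1+\cdots+Z_m}
\end{equation}
through degree $k$. Here $V_{i,d}$ is homogeneous of degree $d$, $K^{2d-1}V_{i,d}$ is integral, and $\|V_{i,d}\|_1\leq K^{2d-1}$.
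\end{lemma}
\begin{IEEEproof}
Let $1\leq d<k$. Suppose that the $V_{i,j}$ with $j<d$ have been chosen, and that~\eqref{eq:conj} holds through degree $d$ with $U_i=\sum_{j<d}V_{i,j}$. For $d=1$ this is true with $U_i=0$. Let $E$ be the degree $d+1$ part of
\begin{equation}\label{eq:E}
e^{Z_1+\cdots+Z_m}-\prod_{i=1}^m\big(1+e^{U_i}(e^{Z_i}-1)e^{-U_i}\big).
\end{equation}
By (F1), $E$ is a Lie polynomial. By (F2),
$$E=\sum_{i=1}^m[V_{i,d},Z_i],\qquad\text{where}\quad V_{i,d}=\frac1{d+1}\sum_{\bfv\in\{1,\ldots,m\}^d}E_{\bfv i}\,[\bfv]$$
and the brackets $[\bfv]$ are now formed from $Z_1,\ldots,Z_m$. Adding $V_{i,d}$ to $U_i$ changes the $i$-th factor by $[V_{i,d},Z_i]$ plus terms of degree at least $d+2$. After this change, \eqref{eq:conj} holds through degree $d+1$.

To prove the bounds, expand the exponentials in~\eqref{eq:E}. Each term of $E$ is a product of $r\geq0$ polynomials $V_{i,j}$ with $j<d$ and $r'\geq1$ variables, where $r+r'\leq k$. Its coefficient is $\pm1$ divided by a product of factorials whose arguments sum to $r+r'$, and this product divides $k!$. A term is specified by a string of at most $k$ symbols. Each symbol names either a variable, together with the side of the minus sign in~\eqref{eq:E} it comes from, or a polynomial $V_{i,j}$, together with the exponential $e^{\pm U_i}$ it comes from. There are $2md<2kt$ symbols, and hence at most $(2kt)^k$ terms.

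In every term $r+2r'\geq4$. Indeed, if $r'=1$, then the factors $V_{i,j}$ have total degree $d$ while each has degree less than $d$, so $r\geq2$. The sum of the numbers $2j-1$ over these factors is therefore
$$2(d+1-r')-r\leq2d-2.$$
By induction, $k!K^{2d-2}E$ is integral and $\|E\|_1\leq(2kt)^kK^{2d-2}$. Since $d+1$ divides $k!$ and $\|V_{i,d}\|_1\leq2^k\|E\|_1$, both assertions about $V_{i,d}$ follow.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:lift}]
We have $2\leq k\leq t$ and $H\geq1$. Cancel the common elements of the two multisets, leaving a solution of size $t'$ with $1\leq t'\leq t$. Let $s_1<\cdots<s_\ell$ be the remaining distinct entries, and let $\alpha_i$ and $\beta_i$ be the multiplicities of $s_i$ in the two multisets. The sets $I=\{i:\alpha_i>0\}$ and $J=\{i:\beta_i>0\}$ partition $\{1,\ldots,\ell\}$, and each has between $1$ and $t$ elements. Put $\nu_i=\alpha_i+\beta_i\leq t$.

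Take $K$ from Lemma~\ref{lem:conj}, and let
$$N=K^{6k},\qquad D=k!\,N,\qquad D^3H^k\leq L<2D^3H^k,$$
with $L/D$ a power of two. Define $\bfw$, $W$ and $\rho$ by~\eqref{eq:w}. Since $K\geq16^k$ and $K\geq t$, we have
\begin{equation}\label{eq:par}
D\geq2^{15}K^2t,\qquad D\geq2^{24k^2},\qquad\rho\leq D^{-3}H^{-k}.
\end{equation}

\emph{Step 1: an identity in $\cG$.}
Put $Y_i=\nu_iW^{s_i}X_0W^{-s_i}$ and $\bar Y_i=\nu_iX_0$. With $\mathrm{ad}$ denoting the map $T\mapsto[\log W,T]$, we have in $\cR$
$$W^sX_0W^{-s}=\sum_{j=0}^{k-1}\frac{s^j}{j!}\,\mathrm{ad}^j(X_0).$$
This is a polynomial in $s$ of degree at most $k-1$ with coefficients in $\cL$. Hence $Y_i\in\cL$, and the PTE equations give
\begin{equation}\label{eq:sum}
\sum_{i\in I}Y_i=\sum_{i\in J}Y_i.
\end{equation}
Apply Lemma~\ref{lem:conj} once with variables indexed by $I$ and once with variables indexed by $J$, both in increasing order. This gives a polynomial $U_i$ for every $i\leq\ell$. Let $C_i\in\cG$ be the value of $e^{U_i}$ under the substitution $Z_j=Y_j$, and let $\bar C_i\in\cG$ be its value under $Z_j=\bar Y_j$. Define
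$$g_i=C_iW^{s_i}\bar C_i^{-1}.$$
The element $\bar C_i$ is a polynomial in $X_0$, so it commutes with $\mu(0)=e^{X_0}$. Therefore $g_i\mu(0)^{\nu_i}g_i^{-1}=C_ie^{Y_i}C_i^{-1}$, and~\eqref{eq:conj} and~\eqref{eq:sum} yield
\begin{equation}\label{eq:id}
\prod_{i=1}^\ell g_i\,\mu(0)^{\alpha_i}g_i^{-1}=\prod_{i=1}^\ell g_i\,\mu(0)^{\beta_i}g_i^{-1}.
\end{equation}
We will apply Lemma~\ref{lem:absorb} to $h_i=g_i^{-1}g_{i+1}$, for $1\leq i<\ell$. Since $Y_j$ and $\bar Y_j$ have the same degree one part, so do $C_i$ and $\bar C_i$. Thus $h_i$ has the same degree one part as $W^{s_{i+1}-s_i}$.

\emph{Step 2: integrality.}
For $1\leq j\leq k$, the integer $\binom Dj=\frac Dj\binom{D-1}{j-1}$ is divisible by $N$. By the binomial theorem, $\mu(\bfx)^D\equiv1\pmod N$ for every sequence $\bfx$. As $\bfw$ is a concatenation of $D$-th powers, $W^{\pm1}\equiv1\pmod N$. Since $k!X_0$ is integral, $k!Y_j$ and $k!\bar Y_j$ are integral and congruent modulo $N$.

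In the expansion of $e^{\pm U_i}$ through degree $k$, a term with $r\geq1$ factors $V_{i,d}$ has denominator dividing $r!K^{2k-r}$, and hence dividing $K^{2k}$. Substituting the $Y_j$ or the $\bar Y_j$ contributes a further denominator dividing $(k!)^k$, and hence dividing $K^k$. It follows that $K^{3k}C_i$ and $K^{3k}\bar C_i^{\pm1}$ are integral, and that $K^{3k}C_i\equiv K^{3k}\bar C_i\pmod N$. Consequently,
$$Ng_i=(K^{3k}C_i)\,W^{s_i}\,(K^{3k}\bar C_i^{-1})\equiv(K^{3k}\bar C_i)(K^{3k}\bar C_i^{-1})=N\pmod N.$$
So every $g_i$ is integral, and therefore so is every $h_i$.

\emph{Step 3: the norm estimate.}
We have $\|X_0\|_\rho\leq2\rho$, and $\|W^{\pm s_j}\|_\rho\leq4$ by~\eqref{eq:norm}. Hence $Y_j$ and $\bar Y_j$ have norm at most $32t\rho$. By Lemma~\ref{lem:conj} and~\eqref{eq:par}, the value of $U_i$ under either substitution has norm at most
$$\sum_{d\geq1}K^{2d-1}(32t\rho)^d\leq64Kt\rho.$$
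Each of $C_i^{\pm1}$ and $\bar C_i^{\pm1}$ is thus within $\gamma=128Kt\rho\leq1$ of $1$. From
$$h_i=\bar C_i\,W^{-s_i}\,C_i^{-1}C_{i+1}\,W^{s_{i+1}}\,\bar C_{i+1}^{-1}$$
and~\eqref{eq:par} we obtain
$$\|h_i-W^{s_{i+1}-s_i}\|_\rho\leq16\big((1+\gamma)^4-1\big)\leq240\gamma\leq2^{15}Kt\rho\leq D^{-2}H^{-k}\leq2^{-11k^2}H^{-k}.$$

\emph{Step 4: the sequences.}
By Lemma~\ref{lem:absorb}, $h_i=\mu(\bfz_i)$ for a binary sequence $\bfz_i$ with the length and weight of $\bfw^{s_{i+1}-s_i}$. Let
$$\bfx=0^{\alpha_1}\bfz_1\,0^{\alpha_2}\bfz_2\cdots\bfz_{\ell-1}\,0^{\alpha_\ell},\qquad
\bfy=0^{\beta_1}\bfz_1\,0^{\beta_2}\bfz_2\cdots\bfz_{\ell-1}\,0^{\beta_\ell}.$$
The two sides of~\eqref{eq:id} are $g_1\mu(\bfx)g_\ell^{-1}$ and $g_1\mu(\bfy)g_\ell^{-1}$, so $\mu(\bfx)=\mu(\bfy)$. The sequence $\bfz_1\cdots\bfz_{\ell-1}$ lies in $\cD_{t'}(\bfx)\cap\cD_{t'}(\bfy)$. Since $\alpha_1\neq\beta_1$ and $\bfz_1$ contains a one, $\bfx$ and $\bfy$ begin with different numbers of zeros. They therefore form a $(t',k)$-pair.

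Appending $t-t'$ zeros gives a $(t,k)$-pair of length at most $t+H|\bfw|\leq7\cdot16^kD^3H^{k+1}$. From $2\leq k\leq t$ we get $K\leq(4k^3t)^k\leq t^{6k}$, $D\leq t^{37k^2}$ and $7\cdot16^k\leq t^{3k^2}$. The length is thus at most $t^{114k^2}H^{k+1}$, and padding with ones finishes the proof.
\end{IEEEproof}

The upper and lower bounds now meet.

\begin{theorem}\label{th:main}
For every $t\geq1$ there is an integer $n_0(t)>t$ such that
$$f(n,t)=\pi(t)+2\qquad\text{for all }n\geq n_0(t).$$
\end{theorem}
\begin{IEEEproof}
The upper bound is Lemma~\ref{lem:upper}. For $t=1$, the lower bound follows by padding the pair $01$, $10$. For $t\geq2$, the solution $\{0,2\}$, $\{1,1\}$ shows that $\pi(t)\geq1$, and we apply Theorem~\ref{th:lift} with $k=\pi(t)+1$. The entries can be taken nonnegative because PTE solutions are invariant under translation.
\end{IEEEproof}

The value of $n_0(t)$ obtained here depends on the entries of a solution of maximal degree. The classical pigeonhole argument for the PTE problem (see~\cite{BI}) gives a fully explicit bound.

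\begin{theorem}\label{th:sqrt}
For $t\geq2$ and $n\geq t^{250t}$, one has $f(n,t)>\sqrt{2t}$.
\end{theorem}
\begin{IEEEproof}
Let $k=\lfloor\sqrt{2t}\rfloor$, so that $2\leq k\leq t$, and let $H=t^{\lceil4t/k\rceil}$. There are at least $H^t/t!$ multisets of size $t$ with entries in $\{0,\ldots,H-1\}$. The $j$-th power sum takes at most $tH^j$ values. The vector of the first $k-1$ power sums therefore takes at most
$$t^{k-1}H^{k(k-1)/2}\leq t^{k-1}H^{t-k/2}$$
values. Since $H^{k/2}\geq t^{2t}>t!\,t^{k-1}$, two of the multisets form a solution of degree $k-1$. Finally, $120k^2\leq240t$ and $H^{k+1}\leq t^{8t}$, so Theorem~\ref{th:lift} gives $f(n,t)\geq k+1>\sqrt{2t}$.
\end{IEEEproof}

By padding, $f(n,t)>\sqrt{2s}$ whenever $2\leq s\leq t$ and $n\geq s^{250s}+t$. For fixed $0<\epsilon\leq1$, this gives the polynomial bound $f(n,t)\geq t^{\epsilon/2-o(1)}$ as soon as $n\geq\exp(t^\epsilon)$.

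We can also say exactly when the bound $t+1$ of~\cite{GM} is attained.

\begin{corollary}\label{cor:ideal}
If an ideal PTE solution of size $t$ exists, then $f(n,t)=t+1$ for all $n\geq n_0(t)$. Otherwise, $f(n,t)\leq t$ for all $n>t$. The first alternative holds for $t\leq10$ and for $t=12$.
\end{corollary}
\begin{IEEEproof}
The two alternatives follow from Theorem~\ref{th:main} and Lemma~\ref{lem:upper}. Ideal solutions in integers are known for every size $t\leq10$ and for size $12$; see~\cite{CMSV}.
\end{IEEEproof}

\section{The Multitrace Threshold}\label{sec:multi}

Suppose now that $M$ distinct traces are given. Following~\cite{GM}, let $f(n,t,M)$ be the least $k$ such that no two distinct $\bfx,\bfy\in\{0,1\}^n$ with $|\cD_t(\bfx)\cap\cD_t(\bfy)|\geq M$ have the same $k$-deck. Gabrys and Milenkovic reduced this problem to the single trace problem by comparing the lengths of the runs of zeros. We use the same idea together with Theorem~\ref{th:main}.

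\begin{claim}\label{cl:common}
Let $\bfx,\bfy\in\{0,1\}^n$ be distinct and let $\cD_t(\bfx)\cap\cD_t(\bfy)\neq\emptyset$. Then there is an $s$ with $1\leq s\leq t$ such that $\cD_s(\bfx)\cap\cD_s(\bfy)\neq\emptyset$ and
$$|\cD_t(\bfx)\cap\cD_t(\bfy)|\leq\binom{\lfloor n/2\rfloor+t-s-1}{t-s}.$$
\end{claim}
\begin{IEEEproof}
The two sequences have the same weight. Describe a sequence of this weight by the numbers of zeros before the first one, between consecutive ones, and after the last one. Let $\bfz$ correspond to the coordinatewise minimum of the descriptions of $\bfx$ and $\bfy$, and let $n-s$ be its length. Then $1\leq s\leq t$, $\bfz\in\cD_s(\bfx)\cap\cD_s(\bfy)$, and $\cD_t(\bfx)\cap\cD_t(\bfy)=\cD_{t-s}(\bfz)$. The sequence $\bfz$ has at most $\lfloor n/2\rfloor$ runs of zeros. An element of $\cD_{t-s}(\bfz)$ is determined by the way the $t-s$ deletions are distributed among these runs, which gives the bound.
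\end{IEEEproof}

\begin{theorem}\label{th:multi}
Let $1\leq j<t<n$ and $n\geq n_0(t-j)$. If
$$\binom{\lfloor n/2\rfloor+j-2}{j-1}<M\leq\binom{\lfloor(n-n_0(t-j))/2\rfloor}{j},$$
then $f(n,t,M)=\pi(t-j)+2$.
\end{theorem}
\begin{IEEEproof}
Suppose that distinct $\bfx,\bfy\in\{0,1\}^n$ share $M$ traces and have the same $k$-deck, where $k\leq n$. The bound in Claim~\ref{cl:common} is nondecreasing in $t-s$, so the lower bound on $M$ forces $s\leq t-j$. The two sequences form an $(s,k)$-pair, and Lemma~\ref{lem:upper} gives $k\leq\pi(s)+1\leq\pi(t-j)+1$.

Conversely, let $k=\pi(t-j)+1$. By Theorem~\ref{th:main} there is a $(t-j,k)$-pair of length $n_0(t-j)$. Let $r=\lfloor(n-n_0(t-j))/2\rfloor$. Append $(01)^r$ to both members, followed by a one if this is needed to reach length $n$. The $k$-decks remain equal. Deleting the original $t-j$ zeros and any $j$ of the $r$ appended zeros gives $\binom rj\geq M$ distinct common traces. Hence $f(n,t,M)>k$.
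\end{IEEEproof}

For fixed $t$ and $j$, the two bounds on $M$ are asymptotic to $(n/2)^{j-1}/(j-1)!$ and $(n/2)^j/j!$. Taking $j=1$ and $j=\lfloor\theta\rfloor+1$, respectively, gives the two parts of our last statement.

\begin{corollary}
Fix $t\geq2$. For every fixed $M\geq2$ and all sufficiently large $n$,
$$f(n,t,M)=\pi(t-1)+2.$$
For every fixed real $\theta$ with $0<\theta<t-1$ and all sufficiently large $n$,
$$f\big(n,t,\lceil n^\theta\rceil\big)=\pi\big(t-1-\lfloor\theta\rfloor\big)+2.$$
\end{corollary}

\end{document}
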